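# Nearly tight iteration bounds for local search in hard maximal margin clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** Hard maximal margin clustering asks for the widest empty slab that splits $n$ points in $\mathbb R^d$. Peng, Mukherjee, Singh, Schuurmans and Xu defined local minimizers for this problem and stated that their successive approach reaches one in finitely many steps. We first show that this statement fails in $\mathbb R^3$. We then study the alternating method suggested by their definition, which trains a support vector machine on the current labels and relabels the data at the longest gap along its normal. Started from the first principal component, and without class balance constraints, this method reaches an exact local minimizer within $\frac43n^4$ iterations in every dimension. Our main construction shows that the exponent 4 is best possible for the method. From the same start it can take $\Omega(n^4/\log^5 n)$ iterations in dimension $O(\log n)$, and $n^{4-O(1/d)}$ iterations in fixed dimension $d$. From a badly chosen start it can take $2^{\Omega(\sqrt n)}$ iterations. The lower bounds use no complexity assumption.

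**Keywords** Maximum margin · Clustering · Local search · Iteration complexity · Lower bounds

## 1 Introduction

Maximal margin clustering [1] labels a data set so that the support vector machine (SVM) trained on the labels has the largest possible margin. Since exact solution is expensive, local methods are used in practice. Peng et al. [2] proposed one that starts from the leading principal components and improves the separating hyperplane through a sequence of planar problems. They introduced a notion of local minimizer, and their Theorem 4 asserts that the method reaches one after finitely many steps. Finiteness is deduced by counting, which gives no polynomial bound when the dimension grows. In this paper we ask how far such a guarantee can be improved.

### 1.1 Related work

For points $v_1,\dots,v_n\in\mathbb R^d$, the hard margin problem without class balance constraints is

$$\min_{y,w,b}\ w^Tw\qquad \text{s.t.}\quad y_i(w^Tv_i+b)\ge1,\quad i=1,\dots,n, \tag{1}$$

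where $y$ ranges over the nonconstant vectors in $\{-1,1\}^n$. An $O(n^{d+2})$ bound for solving (1) is given in [2]. Karnin et al. [3] gave further exact algorithms, and proved that the variant with hyperplanes through the origin has no polynomial time approximation scheme unless P = NP.

Less is known about local methods. Alternating between labels and hyperplanes was studied for soft margins by Zhang et al. [4], and a cutting plane method with a tolerance parameter was given in [5]. For reaching an exact local minimizer in the sense of [2], we know of no earlier bound better than the number of linearly separable labelings. This number is $O(n^d)$ for fixed $d$ [6] and can be exponential in general.

The corresponding question for $k$-means has received much attention. Har-Peled and Sadri [7] bounded the number of iterations of several variants in terms of the spread of the data. Arthur and Vassilvitskii [8] and Vattani [9] proved superpolynomial and exponential lower bounds for Lloyd's method. Finding a local optimum of the Hartigan–Wong method is PLS-complete even for two clusters [10].

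Problem (1) behaves differently. The successive approach of [2] need not reach a local minimizer, so we replace it by the method that enforces the two conditions of local optimality in turn. We obtain the following worst-case bounds on its number of iterations, each of which trains one SVM.

| Start | Dimension | Upper bound | Lower bound |
|---|---|---|---|
| First principal component | unrestricted | $\frac43n^4$ | $\Omega(n^4/\log^5n)$ |
| First principal component | fixed $d\ge6$ | $\frac43n^4$ | $\Omega(n^{4-96/d})$ |
| Arbitrary | unrestricted | $2^n$ (counting) | $2^{\Omega(\sqrt n)}$ |
| Arbitrary | fixed $d\ge6$ | $O(n^d)$ (counting) | $\Omega(n^{(d-3)/8})$ |

Thus the spectral start advocated in [2] turns a superpolynomial worst case into a polynomial one, with exponent exactly 4. The upper bound argument also shows that a local minimizer of rational data can be found in polynomial time. The lower bounds concern this method, not all algorithms.

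Three ingredients have precedents. Our potential function is of the kind used for perceptron-type algorithms [11]. Simulating a counter is a standard way to make an improvement method slow [12]. Encoding discrete choices by the signs of linear forms that must stay away from zero appears in [3].

Section 2 recalls the definition of a local minimizer and gives the counterexample. Section 3 proves the upper bound, Sect. 4 proves the lower bounds, and Sect. 5 closes with some open questions.

## 2 Local minimizers and the successive approach

A data set is a list of points, not all equal, in which repetitions are allowed. Its *scatter matrix* is $S=\sum_i(v_i-\bar v)(v_i-\bar v)^T$, where $\bar v$ is the mean. A *first principal component* is an eigenvector for the largest eigenvalue of $S$.

For a nonconstant labeling $y$, eliminating $b$ from (1) leaves the polyhedron

$$\mathcal P(y)=\{w:\ w^T(v_i-v_j)\ge2\ \text{ whenever } y_i=1,\ y_j=-1\}.$$

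If it is nonempty, we write $w(y)$ for its unique point of least norm and call $\mu(y)=1/\|w(y)\|$ the *margin* of $y$. A *gap along* a vector $u$ is an open interval between two consecutive distinct values of $u^Tv_i$. The labeling of a gap assigns $1$ to the points above it and $-1$ to those below. In these terms, Definition 1 of [2] reads as follows.

**Definition 1** A pair $(y,w)$ is a *local minimizer* of (1) if

- C.1: $w=w(y)$, and
- C.2: no gap along $w$ is longer than 2.

We shall identify $w(y)$ by the usual optimality certificate.

**Lemma 1** *Let $y$ be the labeling of a gap of length $g$ along $u$. If $gu/\|u\|^2$ is the difference of a point in the convex hull of the positive class and a point in the convex hull of the negative class, then $w(y)=2u/g$.*

*Proof* The vector $2u/g$ lies in $\mathcal P(y)$. Every $w\in\mathcal P(y)$ satisfies $g\,w^Tu/\|u\|^2\ge2$, and hence $\|w\|\ge2\|u\|/g$. □

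The successive approach of [2] maintains orthonormal features $f_1,\dots,f_d$, which we take initially to be the principal components in order of decreasing eigenvalue. For $j=2,\dots,d$, it solves (1) exactly for the data projected onto $\mathrm{span}(f_1,f_j)$, and rotates these two features so that $f_1$ is the optimal normal. It stops when such scans bring no improvement.

**Theorem 1** *For every integer $m\ge9$ there are $n=16m$ points in $\mathbb R^3$ on which the successive approach stops with a hyperplane of margin 1. The labeling $y$ of this hyperplane has $\mu(y)>n/60$ and belongs to no local minimizer.*

*Proof* Let $I_1=\{1,\dots,m\}$ and $I_2=\{m+1,\dots,4m\}$, and put $c_j=\sum_{t\in I_j}t^2/\sum_{t\in I_j}t$. Each $c_j$ lies between the ends of $I_j$, and

$$c_1=\frac{2m+1}3>6,\qquad c_2\ge\frac{5m+1}2>3c_1 .$$

Set $g_t=c_j-t$ for $t\in I_j$, so that $\sum_t tg_t=0$. Let $\mathcal A$ consist of the points $(t,g_t,0)$ and $(t,0,g_t/2)$ for $1\le t\le4m$. The data set is $\mathcal A$ together with $-\mathcal A$. Its scatter matrix is

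$$\mathrm{diag}\Big(4\sum t^2,\ 2\sum g_t^2,\ \tfrac12\sum g_t^2\Big).$$

Since $\sum t^2>64m^3/3$ and $\sum g_t^2\le28m^3$, the ranked features are the coordinate vectors $e_1,e_2,e_3$.

Project onto $\mathrm{span}(e_1,e_2)$ or $\mathrm{span}(e_1,e_3)$. The image of $\mathcal A$ consists of the points $(t,0)$ and two slanted rows. Each row has steps of length at most $\sqrt2$ and contains a point within $1/2$ of some $(t,0)$. A line of margin at least 1 therefore splits neither $\mathcal A$ nor $-\mathcal A$. It must separate $(1,0)$ from $(-1,0)$, so it is the line $x_1=0$. Hence the features never change, apart from signs, and the method stops with margin 1 and the labeling $y$ that is positive exactly on $\mathcal A$.

Along $u=(1,1,2)$ the data take the four values $\pm c_1,\pm c_2$, and $y$ is the labeling of the middle gap. The convex hull of $\mathcal A$ contains the triangle with vertices $(1,c_1-1,0)$, $(1,0,(c_1-1)/2)$ and $(c_1,0,0)$. This triangle is $\{x:u^Tx=c_1,\ x_1\ge1,\ x_2,x_3\ge0\}$, and it contains $c_1u/6$.

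Lemma 1 now gives $w(y)=u/c_1$, so $\mu(y)=c_1/\sqrt6>n/60$. Along $w(y)$ there is a gap of length $(c_2-c_1)/c_1>2$. Thus no pair $(y,w)$ satisfies both C.1 and C.2. □

The general position assumption of [2] does not restore the statement. The tetrahedron

$$(0,0,0),\quad(15,6,0),\quad(15,0,3),\quad(20,-2,-1)$$

has scatter matrix $\mathrm{diag}(225,36,9)$. Its last three vertices are less than 15 apart, and both planar projections contain $(0,0)$ and $(15,0)$. The method therefore stops with normal $e_1$ and margin $7.5$. The normal $(20,1,2)$ gives the same labeling a margin of $153/\sqrt{405}>7.6$, so C.1 fails.

The argument in [2] infers C.1 from optimality in each coordinate separately. Such an inference is not valid for general nonsmooth or constrained convex problems, a familiar difficulty with coordinate descent [13].

## 3 The alternating method

Definition 1 suggests a direct repair, which is to enforce C.1 and C.2 in turn.

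> **Algorithm 1** Alternating method
>
> **Input:** $v_1,\dots,v_n$ and a start $w_0$ along which the data are not constant.
> **Output:** a local minimizer of (1).
>
> For $t=1,2,\dots$:
> 1. Let $y^t$ be the labeling of a longest gap along $w_{t-1}$.
> 2. Compute $w_t=w(y^t)$.
> 3. If no gap along $w_t$ is longer than 2, return $(y^t,w_t)$.

A single iteration may improve the margin very little. We show instead that the projected points must travel a long way in order to produce many different labelings.

**Lemma 2** *Let $z_1,\dots,z_T\in\mathbb R^n$, and let $J_1,\dots,J_T$ be distinct nonempty proper subsets of $\{1,\dots,n\}$. Suppose that $z_{t,i}-z_{t,j}\ge2$ whenever $i\in J_t$ and $j\notin J_t$. Then*

$$T\le n-1+2\sum_{t=1}^{T-1}\|z_{t+1}-z_t\|_1 .$$

*Proof* Move a point $z$ along the polygonal path $z_1,\dots,z_T$, and track it by an integer vector $a$. Initially $a_i$ is an integer nearest to $z_i$. Whenever $|z_i-a_i|$ reaches 1, reset $a_i$ to $z_i$. Each reset requires $z_i$ to have traveled at least $1/2$ since its previous reset or since the start. The number of resets is therefore at most twice the $\ell_1$ length of the path.

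Consider the level sets $\{i:a_i\ge c\}$ for $c\in\mathbb Z$. Initially they include at most $n-1$ distinct nonempty proper sets, and a reset changes the level set for only one value of $c$. When $z=z_t$ and all due resets have been made, $\|z-a\|_\infty<1$. Hence $a_i>a_j$ for $i\in J_t$ and $j\notin J_t$, so $J_t$ is a level set at that moment. The bound follows. □

**Theorem 2** *Let $\lambda$ be the largest eigenvalue of $S$. The number $T$ of iterations of Algorithm 1 satisfies*

$$T\le2(n-1)+\frac{4n\lambda}{\mu(y^1)^2}. \tag{2}$$

*If $w_0$ is a first principal component, then $T\le\frac43n^4$.*

*Proof* We may assume that $\bar v=0$. If the algorithm continues after iteration $t$, then $w_t$ satisfies all constraints of $\mathcal P(y^{t+1})$ strictly. Thus $\|w_{t+1}\|<\|w_t\|$, and no labeling is repeated.

Since $w_{t+1}$ is the point of least norm in a convex set containing $w_t$, we have $w_{t+1}^T(w_t-w_{t+1})\ge0$. Equivalently,

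$$\|w_t-w_{t+1}\|^2\le\|w_t\|^2-\|w_{t+1}\|^2 .$$

Summation and the Cauchy–Schwarz inequality give $\sum_t\|w_t-w_{t+1}\|\le\sqrt T\,\|w_1\|$.

Apply Lemma 2 with $z_{t,i}=w_t^Tv_i$ and $J_t=\{i:y^t_i=1\}$. As $\|z_{t+1}-z_t\|_1\le\sqrt{n\lambda}\,\|w_{t+1}-w_t\|$, we obtain

$$T\le n-1+2\sqrt{n\lambda T}\,\|w_1\|\le n-1+\frac T2+2n\lambda\|w_1\|^2 ,$$

which proves (2).

Now let $p_1\le\dots\le p_n$ be the projections onto a unit first principal component, and let $g$ be the length of their longest gap. Then

$$\lambda=\frac1n\sum_{i<j}(p_j-p_i)^2\le\frac{g^2}n\sum_{i<j}(j-i)^2=\frac{g^2n(n^2-1)}{12}.$$

Since $\mu(y^1)\ge g/2$, inequality (2) yields $T\le2(n-1)+\frac43n^2(n^2-1)\le\frac43n^4$. □

The last step uses only $\mu(y^1)\ge g/2$. The bound $\frac43n^4$ therefore also holds when Algorithm 1 starts from the optimum on several leading principal components, or from the result of any number of scans of the successive approach. Since the dimension plays no role, it holds in the feature space of any kernel as well.

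**Corollary 1** *For rational data, a local minimizer of (1) can be computed in polynomial time.*

*Proof* Start from $w_0=v_i-v_j$, where this pair attains the diameter $\Delta$. Then $\mu(y^1)\ge\Delta/(2n-2)$ and $\lambda\le n\Delta^2/4$, so (2) gives $T\le4n^4$. Each iteration solves a convex quadratic program whose coefficients come from the original data. This can be done exactly in polynomial time [14]. □

## 4 Lower bounds

We first prescribe a long sequence of normals, which imitates the wheels of an odometer. We then build a data set that forces Algorithm 1 to follow it. The data set is a long row of points with one opening for each type of step, and at every moment the opening for the next step is the widest. Many steps share a type, so the data set is much smaller than the sequence.

Throughout this section, $q,k,L\ge2$ are integers and

$$T=(q^k-1)L,\qquad R=\sqrt{200k\,(1+T/L^2)} .$$

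Implied constants in Sects. 4.1–4.3 are absolute.

### 4.1 An odometer

The points $\big(a/q,\sqrt{1-a^2/q^2}\big)$, $a=0,\dots,q-1$, represent the digits in base $q$. Any two of them differ by at least $1/(2q^2)$ in each coordinate. They cut the unit circle into $q$ arcs, each of length at least $1/q$.

Divide each arc into $L$ equal parts. List the resulting points clockwise as $P(s)$, with $s$ taken modulo $qL$, so that $P(aL)$ represents the digit $a$. Then

$$\frac1{2qL}\le\|P(s)-P(s-1)\|\le\frac{2\pi}L . \tag{3}$$

For $0\le m\le q^k-2$, write $m=\sum_{l=1}^km_lq^{l-1}$ in base $q$, and let $i$ be the least index with $m_i<q-1$. Adding 1 to $m$ advances exactly the digits $1,\dots,i$. At time $t=mL+j$, where $0\le j\le L$, the position of wheel $l$ is

$$x_{l,t}=\begin{cases}P(m_lL+j),&l\le i,\\ P(m_lL),&l>i.\end{cases}$$

When $t$ has two such representations, they give the same positions. We add a clock $h_t=3+t/T\in[3,4]$ and define the *states*

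$$\xi_t=(h_t,x_{1,t},\dots,x_{k,t})\in\mathbb R^{2k+1},\qquad t=0,\dots,T.$$

Since the wheel positions are unit vectors, (3) gives

$$0\le\xi_t^T(\xi_t-\xi_{t-1})=\frac{h_t}T+\frac12\sum_l\|x_{l,t}-x_{l,t-1}\|^2\le\frac4T+\frac{20k}{L^2}. \tag{4}$$

*Step* $t$ leads from $\xi_{t-1}$ to $\xi_t$. If $t=mL+j$ with $1\le j\le L$, its *type* is $\tau=(i,m_i,j)$. There are $M=k(q-1)L$ types. The type determines the digits $m_1,\dots,m_i$, and hence the positions $X_l=x_{l,t-1}$ and $Y_l=x_{l,t}$ of the moving wheels $l\le i$.

### 4.2 Affine functions that enforce a step

Fix a type $\tau$. We define affine functions of a variable $\xi=(h,x_1,\dots,x_k)$ that depend only on $\tau$. The first is

$$\phi(\xi)=\frac{(x_1-Y_1)^T(X_1-Y_1)}{\|X_1-Y_1\|^2}.$$

It equals 1 before a step of type $\tau$ and 0 after it.

The *residuals* of $\tau$ are the following functions:

- both coordinates of $x_l-Y_l-\phi(\xi)(X_l-Y_l)$, for $l\le i$;
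- both coordinates of $x_l-P(aL)$, for $l>i$ and $0\le a<q$;
- the function below, in which $x_l^{(1)}$ denotes the first coordinate of $x_l$:

$$\rho(\xi)=h-3-\frac1T\Big(L\sum_{l\le i}m_lq^{l-1}+L\sum_{l>i}q^lx_l^{(1)}+j-\phi(\xi)\Big).$$

For $l\le i$, let $\nu_l$ be the midpoint of the clockwise arc from $X_l$ to $Y_l$, and put $\psi_l(\xi)=\nu_l^T(x_l-Y_l)$. This function vanishes when $x_l$ is $X_l$ or $Y_l$. It lies in $[-2,0)$ when $x_l$ is any other point $P(s)$.

For a parameter $0<\kappa\le1/(2T)$, let $\mathcal F_\tau$ consist of the functions

$$f=h+\kappa\phi+E,\qquad E\in\{\pm20q^2e:\ e\text{ a residual of }\tau\}\cup\{\psi_1,\dots,\psi_i,\ \phi/L\}.$$

The family has $O(kq)$ members. By (3), the absolute values of the coefficients, including the constant term, sum to $O(qL)$ for $\phi$, to $O(q)$ for each residual, and to $O(q^3)$ for each $f$.

**Lemma 3** *If $\kappa$ is small enough, the following hold for every step $t$, with $\tau$ denoting its type.*

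1. *Every $f\in\mathcal F_\tau$ has the same sign at $\xi_{t-1}$ and $\xi_t$, and satisfies $|f(\xi_{t-1})|>h_{t-1}$ and $|f(\xi_t)|\ge h_t$.*
2. *For every type $\tau'\ne\tau$, some $f\in\mathcal F_{\tau'}$ satisfies $|f(\xi_{t-1})|\le h_{t-1}$.*
3. *For $0\le\eta\le4/R^2$, the vector $\eta\xi_t$ is a convex combination of the gradients of those $f\in\mathcal F_\tau$ for which $f(\xi_t)=h_t$.*

*Proof* Call a residual *idle* if it is a coordinate of $x_l-P(aL)$ with $l>i$ and $a\ne m_l$. Call all other residuals *live*. The live residuals vanish at both $\xi_{t-1}$ and $\xi_t$.

*Part 1.* If $E$ comes from an idle residual, it has the same value at both states, and this value has modulus at least 10. Since $h+\kappa\phi\in[3,5]$ at both states, either $f\ge13$ at both or $f\le-5$ at both. Every other $E$ is nonnegative at $\xi_{t-1}$ and zero at $\xi_t$. In that case $f(\xi_{t-1})\ge h_{t-1}+\kappa$ and $f(\xi_t)=h_t$.

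*Part 2.* We mark the objects belonging to $\tau'$ with primes. Suppose first that, for some $l\le i'$, the position $x_{l,t-1}$ is neither $X'_l$ nor $Y'_l$. Then $h+\psi'_l$ lies strictly between $0$ and $h_{t-1}$ at $\xi_{t-1}$. The same holds for $h+\kappa\phi'+\psi'_l$ when $\kappa$ is small. Only finitely many conditions on $\kappa$ arise in this way.

If $j'=j$, such an index is $l=\min(i,i')$. Indeed, $m_l\ne m'_l$, so the indices of $x_{l,t-1}$ and $X'_l$ differ by a multiple of $L$ that is nonzero modulo $qL$. The indices of $Y'_l$ and $X'_l$ differ by 1, and $L\ge2$.

If $j'\ne j$, then $x_{1,t-1}\ne X'_1$, because their indices differ modulo $L$. The only remaining case is therefore $x_{1,t-1}=Y'_1$. Here $\phi'$ and $\psi'_1$ vanish at $\xi_{t-1}$, so $h+\kappa\phi'+\psi'_1$ takes the value $h_{t-1}$.

*Part 3.* Put $D(\xi)=\xi-\xi_t-\phi(\xi)(\xi_{t-1}-\xi_t)$. Each wheel coordinate of $D$ is a live residual. Its clock coordinate is

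$$h-3-\frac{t-\phi(\xi)}T=\rho(\xi)+\frac LT\sum_{l>i}q^l\Big(x_l^{(1)}-\frac{m_l}q\Big).$$

Since $\frac LT\sum_{l=1}^kq^l=\frac q{q-1}\le2$, every coordinate of $D$ is a linear combination of live residuals whose coefficients have absolute sum at most 3.

Let $p=\eta\xi_t-\nabla h$, so that $\|p\|_1\le1+\eta(4+2k)\le2$. Differentiating $p^TD$ gives

$$p=\nabla(p^TD)+\beta\nabla\phi,\qquad \beta=p^T(\xi_{t-1}-\xi_t)=\frac1T-\eta\,\xi_t^T(\xi_t-\xi_{t-1}).$$

By (4) and the choice of $R$, we have $1/(2T)\le\beta\le1/T$. We rewrite the identity as

$$\eta\xi_t=\nabla(h+\kappa\phi)+\nabla(p^TD)+L(\beta-\kappa)\,\nabla(\phi/L).$$

The last two terms form a nonnegative combination of the gradients of $\phi/L$ and of $\pm20q^2e$ with $e$ live. Its total weight is at most

$$\frac6{20q^2}+\frac LT\le\frac3{40}+\frac13<1 .$$

Assign the remaining weight equally to $20q^2\rho$ and $-20q^2\rho$. All functions $E$ used here vanish at $\xi_t$, so this is the required convex combination. □

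### 4.3 The data set

Fix $\kappa$ as in Lemma 3. In $\mathbb R^{2k+2}$ put $u_t=(R,\xi_t)$. To an affine function $f(\xi)=\alpha+\gamma^T\xi$ we associate the vector $\hat f=(\alpha/R,\gamma)$, so that $u_t^T\hat f=f(\xi_t)$.

The families $\mathcal F_\tau$ have $F=O(k^2q^2L)$ members in total. Choose an integer $B\ge2$ with $B=O(q^3)$ such that $\|\hat f\|\le B$ and $|f(\xi_t)|\le B$ for all these members and all $t$.

Let $r=u_0/\|u_0\|^2$. Since $|\xi_0^T(\xi_t-\xi_0)|\le3+2k$ and $R^2\ge200k$,

$$0.9\le u_t^Tr\le1.1\qquad\text{for all }t. \tag{5}$$

Number the types $1,\dots,M$, put $K=10B$, and call $c_\tau=\tau Kr$ the *center* of type $\tau$. For an integer $N\ge(M+1)K$, the data set has three parts.

- **Ruler points:** the points $sr$ for integers $-K\le s\le N$, omitting every $s$ within distance 4 of one of $K,2K,\dots,MK$.
- **Gate points:** the points $c_\tau\pm\hat f$, for every $\tau$ and every $f\in\mathcal F_\tau$.
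- **Mirror points:** the points $\pm\tilde f$ for the same functions, where $\tilde f=\hat f-2f(\xi_0)r$ is the reflection of $\hat f$ in the hyperplane $u_0^\perp$.

The mirror points serve only to make $u_0$ an eigenvector of the scatter matrix.

**Lemma 4** *Started from $u_0$, Algorithm 1 performs at least $T$ iterations on this data set. For $1\le t\le T$, the longest gap in iteration $t$ is unique, and $w_t=u_t/h_t$.*

*Proof* Project the data along any $u_t$. By (5), the images of the centers and of the origin are at least $9B$ from one another and from the ends of the ruler. Gate points project to within $B$ of their center, and mirror points to within $3.2B$ of the origin. This has two consequences.

(a) All points project between the ends of the ruler. A gap that does not contain the image of a center therefore has length at most $5u_t^Tr\le5.5<2h_t$.

(b) Every point other than the gate points of $\tau$ projects to a distance of at least $4.5>h_t$ from the image of $c_\tau$, on a side that does not depend on $t$.

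Now let step $t$ have type $\tau$, and consider the gaps along $u_{t-1}$. By (b) and Lemma 3(1), the image of $c_\tau$ lies in a gap of length greater than $2h_{t-1}$. By (a) and Lemma 3(2), all other gaps have length at most $2h_{t-1}$. Let $y$ be the labeling of this unique longest gap.

Again by (b) and Lemma 3(1), the image of $c_\tau$ along $u_t$ lies in a gap with the same labeling $y$. Its length is exactly $2h_t$, since some $f\in\mathcal F_\tau$ has $f(\xi_t)=h_t$.

Put $\eta=h_t/\|u_t\|^2\le4/R^2$. Lemma 3(3) gives a convex combination $z$ of vectors $\hat f$, with $f\in\mathcal F_\tau$ and $f(\xi_t)=h_t$, whose last $2k+1$ coordinates equal $\eta\xi_t$. Both $z$ and $\eta u_t$ have inner product $h_t$ with $u_t$, so their first coordinates agree as well. Hence $c_\tau+\eta u_t$ and $c_\tau-\eta u_t$ lie in the convex hulls of the positive and the negative class, respectively. Lemma 1 yields $w(y)=u_t/h_t$.

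The claim follows by induction on $t$. The algorithm does not stop at any $t<T$, because the argument for step $t+1$ provides a gap longer than 2 along $u_t/h_t$. □

**Proposition 1** *There is an absolute constant $C$ with the following property. For every $n\ge Ck^2q^4L$ there are $n$ points in $\mathbb R^{2k+2}$ and a start from which Algorithm 1 performs at least $(q^k-1)L$ iterations. If also $n\ge Ckq^{3+k/3}$, the start can be taken to be the first principal component, which is unique up to scale. Both conclusions persist under all sufficiently small perturbations of the data.*

*Proof* The data set has $N+K+1-9M+4F$ points, and both $(M+1)K$ and $F$ are $O(k^2q^4L)$. For large $C$ we can therefore choose an admissible $N\ge n/2$ that gives exactly $n$ points. Lemma 4 proves the first claim.

The ruler and the midpoints of all gate and mirror pairs lie on the line $\mathbb Ru_0$, and so does the mean. Consequently,

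$$S=\theta\,\frac{u_0u_0^T}{\|u_0\|^2}+2\sum_f\big(\hat f\hat f^T+\tilde f\tilde f^T\big),$$

where $\theta$ is at least the sum of squared distances from the ruler points to the mean. There are at least $N/2$ ruler points. They are distinct integer multiples of $r$, and $\|r\|^2\ge1/(2R^2)$. Thus $\theta=\Omega(n^3/R^2)$.

The matrix $S$ commutes with the reflection in $u_0^\perp$. Hence $u_0$ is an eigenvector, and its eigenvalue is at least $\theta$. All eigenvalues on $u_0^\perp$ are at most $4FB^2$. Since

$$R^2FB^2=O\big(k^3q^8(L+q^k)\big),$$

the two conditions on $n$ imply $\theta>4FB^2$ when $C$ is large. This proves the second claim. Reversing the sign of the start only reverses all labels and normals.

Finally, the normalized eigenvector of a simple eigenvalue varies continuously with the data. So does $w(y)$ for a strictly separable labeling $y$, since it is determined by the unique shortest difference between the two convex hulls. In each of the first $T$ iterations the chosen gap is strictly longer than all others, and after the first iteration it is strictly longer than 2. Small perturbations therefore preserve $y^1,\dots,y^T$. □

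### 4.4 The number of iterations

It remains to choose the parameters. We begin with the spectral start.

**Theorem 3** *For all large $n$ there are $n$ points in dimension $O(\log n)$ on which Algorithm 1, started from the first principal component, performs $\Omega(n^4/\log^5n)$ iterations. For every fixed $d\ge6$ there are $n$ points in $\mathbb R^d$ on which it performs $\Omega(n^{4-96/d})$ iterations from that start. The points can be chosen rational and in general position.*

*Proof* Take $L=1+\lceil q^{k/3}/k\rceil$, so that $kL=O(q^{k/3})$. For an absolute constant $C'$, both conditions of Proposition 1 hold as soon as

$$n\ge C'kq^{4+k/3}. \tag{6}$$

The number of iterations is then at least $q^{4k/3}/(2k)$.

For the first claim, let $q=2$ and take the largest $k$ satisfying (6). Then $k=O(\log n)$ and $2^{k/3}=\Omega(n/k)$, which gives $\Omega(n^4/k^5)$ iterations.

For the second, let $k=\lfloor d/2\rfloor-1$, append a zero coordinate if $d$ is odd, and take the largest $q$ satisfying (6). Then $q=\Theta(n^{3/(k+12)})$, which gives $\Omega(n^{4-48/(k+12)})$ iterations. Here $k+12\ge d/2$.

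In both cases the perturbation argument of Proposition 1 provides rational points in general position. □

The same construction shows that Theorem 2 needs a hypothesis on the start.

**Theorem 4** *For all large $n$ there are $n$ points in dimension $O(\sqrt n)$ and a start from which Algorithm 1 performs $2^{\Omega(\sqrt n)}$ iterations. For every fixed $d\ge6$ there are $n$ points in $\mathbb R^d$ and a start from which it performs $\Omega(n^{(d-3)/8})$ iterations.*

*Proof* Apply the first part of Proposition 1 with $L=2$. For the first claim take $q=2$ and $k=\Theta(\sqrt n)$. For the second take $k=\lfloor d/2\rfloor-1\ge(d-3)/2$ and $q=\Theta(n^{1/4})$. □

Two natural modifications leave the exponent 4 unchanged. The first is to allow any gap longer than 2 after the first iteration. The proof of Theorem 2 covers this rule. In the unperturbed construction there is only one such gap at each step, so the lower bounds cover it too.

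The second is to start from the exact optimum on the $p$ leading principal components, as proposed in [2, Sect. 3], for a fixed $p$. Add $p-1$ coordinate axes to the unperturbed data of Theorem 3. On each new axis place points at the positions $s\|r\|$ for integers $|s|\le N$. This multiplies $n$ by $O(p)$. The new points project to zero along every $u_t$, so Lemma 4 is unaffected.

Each new axis is an eigenvector of the scatter matrix with eigenvalue $\Omega(N^3/R^2)$. For large $C$, the $p$ leading components therefore span $u_0$ and the new axes. After projection onto this span, the data lie on $p$ lines through the origin. Joining consecutive points on these lines gives a tree whose unique longest edge is the gap of $y^1$. Every other bipartition separates the ends of a shorter edge. Hence the projected optimum is $y^1$, and the same run follows.

## 5 Conclusions

The successive approach of [2] can stop short of a local minimizer, but a guarantee stronger than finite convergence is available. From the first principal component, the alternating method reaches an exact local minimizer of (1) after $O(n^4)$ SVM computations, whatever the dimension. The exponent cannot be lowered for this method, and from an arbitrary start no polynomial bound holds.

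A factor of $\log^5n$ remains between Theorems 2 and 3, and our lower bounds say little in very small dimensions. We also do not know whether a different algorithm can find a local minimizer with substantially fewer SVM computations. Finally, class balance constraints can exclude every long gap along the first principal component. Our bound in terms of $n$ alone therefore does not extend directly to that setting.
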